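# A Golden-Ratio Threshold for the Axioms of Belief Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman argued that a probabilistic measure of change in belief which obeys his axioms, and which respects conditional independence, is a monotonic transformation of the likelihood ratio. His argument solves functional equations on whole intervals, although a given domain supplies only some of their instances. This paper examines the conclusion on a single countably infinite probability space in which every set of worlds is a proposition. The conclusion is proved whenever the upper limit of the hazard rate is below (√5 − 1)/2. The constant is optimal: for the geometric distribution, the conclusion holds if and only if the success probability is below (√5 − 1)/2. The conclusion is also proved whenever the beliefs held in arbitrarily improbable contexts are dense in [0,1]. Density in [ε, 1 − ε] is shown to be insufficient for every ε in (0, 1/2).

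## Introduction

Following Cox's derivation of probability [2], Heckerman [1] proposed axioms for a *belief update* U(H,E,e), the change that evidence E makes to the belief in a hypothesis H in context e. He concluded that U must be a monotonic transformation of

$$\lambda(H,E,e)=p(E|He)/p(E|\neg He).$$

Arguments of this kind have a known weakness. The axioms yield functional equations only at values that occur in the domain, and these may be too few to determine the solution. It is therefore natural to ask on which domains the conclusion is true.

Let the worlds be 0, 1, 2, …, with probabilities $p_n>0$ summing to 1. Write $T_n=\sum_{k\ge n}p_k$, so that $p_n/T_n$ is the *hazard rate*, and put

$$s^*=(\sqrt5-1)/2=0.618\ldots$$

Below, "belief update" means a measure satisfying all of Heckerman's requirements, including his independence correspondence. A distribution is called *rigid* if every belief update on it is a continuous, strictly increasing function of λ.

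**Theorem 1.**

(a) If $\limsup p_n/T_n<s^*$, then p is rigid.

(b) If $p_n=s(1-s)^n$ with $s^*\le s<1$, then some belief update on p is not a monotonic function of λ. This update combines by ordinary addition.

Suppose, for example, that the world is the number of tails before a coin first lands heads. If heads has probability 0.6, the axioms force the likelihood ratio, even though no conditional probability in the domain lies strictly between 0.4 and 0.6. If heads has probability 0.62, they do not. At 0.99, the update in (b) gives evidence with λ > 98 less weight than evidence with λ = 1.01. Part (a) also covers power laws and every distribution with $\liminf p_{n+1}/p_n>1-s^*$.

**Theorem 2.**

(a) If the set $\{p(H|e):0<p(e)<\delta\}$ is dense in [0,1] for every δ > 0, then p is rigid.

(b) For every ε in (0, 1/2), there is a distribution for which the closure of each of these sets contains [ε, 1 − ε], and on which some belief update is not a monotonic function of λ.

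The closest earlier work concerns Cox's theorem. Halpern [4] refuted that theorem on a domain of twelve worlds and noted that Heckerman's axiomatization builds on it. Paris [3] proved it under the assumption that the triples of conditional beliefs along chains of four nested events are dense in $[0,1]^3$. Other repairs enlarge the domain or impose the functional equations outright [5]. Characterizations of the likelihood ratio as a measure of confirmation [6, 7] likewise let the probabilities vary over a continuum.

Neither positive result above requires Paris's assumption. It fails for the coin with bias 0.6. It can also fail under the hypothesis of Theorem 2(a). Group the worlds in pairs with dense internal proportions, and let each world outweigh all later pairs together by a factor of 100. Then no three disjoint events have probabilities near the proportions 2:1:1.

The proof of Theorem 1(a) uses Newhouse's notion of thickness and his gap lemma [8]. Takahashi [9] applied these to logarithms of Cantor sets, and the golden ratio appears in his condition for a product of Cantor sets to be an interval. The gaps used in Theorem 1(b) were described for the middle-thirds set, which corresponds to s = 2/3, by Athreya, Reznick and Tyson [10]. Those papers determine which products and quotients occur. Here the task is to recover an unknown combination rule, not assumed associative, from the beliefs that occur.

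## Scope of the analysis

The distribution is fixed, and any set of worlds may serve as hypothesis, evidence or context. As in [1], the same updating and combination functions serve for all hypotheses. Only inconclusive evidence is considered: U(H,E,e) is defined when 0 < p(H|Ee) < 1.

Write ℓ(A) = log p(A). A *state* is a pair (A,B) of disjoint nonempty sets, and its *log odds* is ℓ(A) − ℓ(B). Beliefs are measured on this scale. A triple (H,E,e) determines a *transition*

$$(A,B)\to(C,D),\qquad A=He,\quad B=\neg He,\quad C=HEe,\quad D=\neg HEe.$$

Every pair of states with C ⊆ A and D ⊆ B arises in this way. A *gap* of a closed subset of the line is a component of its complement.

Three classical results are used without proof.

- **Aczél's theorem** [11]. If J is an open interval and g: J × J → J is continuous, associative and strictly increasing in each argument, then h(g(v,w)) = h(v) + h(w) for some continuous, strictly increasing h: J → ℝ.
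- **Lebesgue's theorem.** A monotonic function has a finite derivative almost everywhere.
- **Uniqueness of the Gauss measure.** Every finite, absolutely continuous measure on [0,1] that is invariant under x ↦ 1/x mod 1 is a multiple of dx/(1 + x). This follows from the ergodicity of that measure [12].

## Fundamental properties of a belief update

Let I be an interval containing the values of U. The axioms require continuous functions f: I × ℝ → ℝ and g: I × I → ℝ, each strictly increasing in each argument. The *definition* of an update relates the prior and posterior log odds x and y:

$$y=f(U(H,E,e),x).\tag{1}$$

The *combination* property is

$$U(H,E_1E_2,e)=g\big(U(H,E_1,e),\,U(H,E_2,E_1e)\big).\tag{2}$$

The *independence correspondence* requires

$$U(H,E_2,E_1e)=U(H,E_2,e)\tag{3}$$

whenever $p(E_2|HE_1e)=p(E_2|He)$ and $p(E_2|\neg HE_1e)=p(E_2|\neg He)$. Heckerman's consistency property is automatic, since propositions are sets. Four elementary consequences will be needed.

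**The update as a function of beliefs.** Let u(x,y) be the solution v ∈ I of f(v,x) = y, when there is one. Then U = u(x,y). On its domain, u has the following properties.

- If x ≥ x′, y ≤ y′ and the two pairs differ, then u(x,y) < u(x′,y′).
- The function u is continuous, because strict inequalities between f(v,x) and y survive small changes in x and y.
- If $x^-\le x\le x^+$ and $y^-\le y\le y^+$, and u is defined at $(x^+,y^-)$ and $(x^-,y^+)$, then it is defined at (x,y). This is the intermediate value theorem for f(·,x).

**The neutral update.** A tautology is independent of all evidence. By (3), its update is unchanged when the state shrinks. Any two states are connected by a sequence of shrinkings and enlargements: shrink to two single worlds, and replace them one at a time. Hence tautologies have a common update o, and g(o,o) = o. By monotonicity, U − o has the sign of log λ.

**One-sided updates.** Given a transition (A,B) → (C,D), take H = A and e = A ∪ B. The evidence A ∪ D is certain given He, and C ∪ B is certain given ¬He. These two items are therefore conditionally independent, whatever the distribution.

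By (3), the update of (A,B) → (C,B) is unchanged when B shrinks. Two choices of B can be compared through their union, so this update depends only on A and C. Call it α(A,C). Similarly, the update of (A,B) → (A,D) is a function β(B,D). By (2), the full transition has update

$$U=g(\alpha(A,C),\beta(B,D)).\tag{4}$$

**Remote beliefs.** Let Λ be the set of limits of the log odds of states $(A_k,B_k)$, where the sets are finite and $\min(A_k\cup B_k)\to\infty$. This set is closed and symmetric about 0.

Any finite sequence in Λ can be approximated by the log odds along a chain of transitions. To do so, choose a finite state for each term, on new worlds whose probability is negligible compared with every set already chosen. Begin with the union of these states and discard them in order.

If Λ is unbounded, the three properties of u now show that u is defined on Λ × Λ. Continuity and (2) then give

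$$u(x,x)=o,\qquad g(u(x,y),u(y,z))=u(x,z)\qquad(x,y,z\in\Lambda).\tag{5}$$

## A consequence of the axioms

In this section rigidity is reduced to a question about one function of one variable. Two conditions are assumed here and verified later.

- *Fineness.* The set Λ is unbounded, and u(x,y) and u(y,x) tend to o along every sequence of gaps (x,y) of Λ with x → +∞.
- *Density of differences.* For every N, the numbers ℓ(A) − ℓ(C) are dense in ℝ, where A and C range over finite nonempty sets of worlds ≥ N. The two sets may overlap.

It will first be shown that fineness makes g associative on the open interval

$$J=\bigcup_{R\in\Lambda,\ R>0}\big(u(R,-R),\,u(-R,R)\big),$$

which contains every value of u.

Fix a positive R ∈ Λ. Choose worlds m and n with $\log(p_0/p_m)>R$ and $\log(p_n/p_m)<-R$. Put A = {0,n} and C = {n}. Evaluating α(A,C) with B = {m} gives α(A,C) < u(R,−R).

The same update can be evaluated with B = {k}. As k → ∞, its prior and posterior log odds both tend to +∞. Enclosing them between points of Λ gives intervals [x′,y′], arbitrarily far to the right and with endpoints in Λ, such that

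$$u(y',x')<u(R,-R),\qquad u(x',y')>u(-R,R).\tag{6}$$

The second inequality follows from the first, since by (5) an update and its reverse combine to o.

Now fix v ∈ J. For large x ∈ Λ put

$$y^-=\max\{y\in\Lambda:u(x,y)\le v\},\qquad y^+=\min\{y\in\Lambda:u(x,y)\ge v\}.$$

Intervals satisfying (6) on either side of x show that these points exist and tend to infinity with x. They coincide or bound a gap of Λ. By (5),

$$g(v,u(y^+,y^-))\le u(x,y^-)\le v\le u(x,y^+)\le g(v,u(y^-,y^+)).$$

By fineness, both outer terms tend to g(v,o). Hence $u(x,y^-)\to v$.

Given $v_1,v_2,v_3\in J$, three applications of this step produce points $x_0,\dots,x_3$ of Λ with $u(x_{k-1},x_k)\to v_k$. By (5), $g(v_1,v_2)$ is in the closure of J. Since J is open and g is strictly increasing, g maps J × J into J. Both ways of combining the three updates give $u(x_0,x_3)$, so passing to the limit proves associativity. Aczél's theorem supplies h with

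$$h(g(v,w))=h(v)+h(w),\qquad h(o)=0.\tag{7}$$

Next, h(U) will be expressed in terms of likelihoods. For the moment all sets are finite and nonempty. By (2) and (7), h∘α is additive along nested sets. Thus

$$F(C)=h(\alpha(A,C))-h(\alpha(A,\{0\}))$$

does not depend on the choice of A ⊇ C ∪ {0}, and h(α(A,C)) = F(C) − F(A). In the same way, h(β(B,D)) = G(B) − G(D) for some function G. Equation (4) becomes

$$h(U)=[F(C)-G(D)]-[F(A)-G(B)].\tag{8}$$

Suppose only that A ∪ C is disjoint from B ∪ D. Both (A,B) and (C,D) can be reached from (A ∪ C, B ∪ D), and the two updates are ordered as their posteriors are. By (8),

$$\operatorname{sign}\big([F(A)-F(C)]-[G(B)-G(D)]\big)=\operatorname{sign}\big([\ell(A)-\ell(C)]-[\ell(B)-\ell(D)]\big).\tag{9}$$

Call the points

$$(\ell(A)-\ell(C),\,F(A)-F(C))\quad\text{and}\quad(\ell(A)-\ell(C),\,G(A)-G(C))$$

*data points*, of types F and G respectively. If (t,z) and (t′,z′) are data points and t < t′, then z < z′. Indeed, density of differences allows one or two data points on new worlds to be inserted between them so that the types alternate, and (9) applies to each adjacent pair.

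Let j(t) be the supremum of z over data points (t′,z) with t′ < t. Then j is finite and strictly increasing, and

$$j(t-)\le z\le j(t+)\quad\text{for every data point }(t,z).\tag{10}$$

By continuity of u, the data points of type F for the sets {0,n} and {0}, taken in both orders, approach (0,0) from both sides. So j is continuous at 0 and j(0) = 0.

If j is continuous everywhere, all data points lie on its graph. Then j is odd and has the *three-point* property

$$j(a-b)+j(b-c)=j(a-c)\tag{11}$$

whenever a, b and c are log probabilities of nonempty events. Moreover, (8) gives

$$h(U)=j(\log p(E|He))-j(\log p(E|\neg He)).\tag{12}$$

Both equations extend from finite to infinite sets by continuity.

To prove rigidity, it therefore suffices to verify the two conditions and to show that j is linear. Equation (12) then reads h(U) = σ log λ with σ > 0.

## Belief updates below the threshold

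This section proves Theorem 1(a). The proof begins with two geometric facts.

A closed set is *τ-thick* if any two distinct gaps V and W are at distance at least τ min(|V|,|W|). An unbounded gap has infinite length. The *log range* of a positive summable sequence is the set of logarithms of its nonempty subset sums. It is closed, because the set of all subset sums is compact.

**Lemma 1.** Let $1/2<s<s^*$, and let $w_n\le s\sum_{k\ge n}w_k$ for all n. Then the log range Y of $(w_n)$ is τ-thick, where

$$\tau=\frac{\log(1/s)}{\log(s/(1-s))}>1.$$

Also, Y meets every closed interval of length 1 lying below its maximum.

*Proof.* The inequality τ > 1 is equivalent to s² + s < 1. The last assertion holds because the logarithms of the tail sums descend in steps of at most −log(1 − s) < 1.

Let a be a subset sum of the first n terms, and let T be the sum of the remaining terms. Call [log a, log(a + T)] a *cell* of depth n, with log 0 = −∞. Its finite endpoints belong to Y. With $r=w_n/T$, its two *children* are

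$$[\log a,\ \log(a+(1-r)T)],\qquad[\log(a+rT),\ \log(a+T)].$$

They are separated only if r > 1/2. The left child is at least as long as the right one. With z = a/T, the length of the right child divided by the separation is

$$\frac{\int_r^1 dy/(z+y)}{\int_{1-r}^r dy/(z+y)}\ \ge\ \frac{\int_r^1 dy/y}{\int_{1-r}^r dy/y}\ \ge\ \tau.\tag{13}$$

The first inequality holds because y/(z + y) is nondecreasing in y, and the second because r ≤ s.

Let V be a gap to the left of a gap W, and let Q be the closed interval between them. Follow a nested sequence of cells shrinking to a point of Y ∩ Q. Their endpoints lie in Y, so the cells eventually lie in Q. The parent P of the first such cell has one endpoint in Q and contains V or W.

Suppose P contains V, and take a deepest descendant of P, possibly P itself, that contains V. Since V contains no endpoint of a cell, it lies between the children of this descendant. The right child lies in Q, so (13) gives |Q| ≥ τ|V|. If P contains W, the same argument with the left child gives |Q| ≥ τ|W|. ∎

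The next lemma is a local form of Newhouse's gap lemma, with the usual proof.

**Lemma 2.** Let Y and Z be τ-thick with τ > 1, and put K = τ/(τ − 1). If $y_1\le z_1\le y_2\le z_2$ with $y_i\in Y$ and $z_i\in Z$, then Y ∩ Z has a point within $K(z_2-y_1)$ of $y_1$.

*Proof.* Assume there is no common point in $[y_1,z_2]$. Take the gap of Y containing $z_1$, and the gap of Z containing that gap's right endpoint. Both lie in $[y_1,z_2]$. They are *linked*: each contains exactly one endpoint of the other.

Given linked gaps V and W of the two sets, with |W| ≤ |V|, consider the endpoint of W outside V. If it is a common point, stop. Otherwise it lies in another gap V′ of the set of which V is a gap. The distance from V to V′ is less than |W|, so thickness forces |V′| < |W|/τ. The gaps W and V′ are linked, and the step can be repeated.

The successive shorter gaps overlap, and their lengths shrink by a factor of at least τ. The closure of each meets both sets. The process therefore stops at, or converges to, a common point within $(z_2-y_1)\sum_{k\ge0}\tau^{-k}$ of $y_1$. ∎

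Now assume the hypothesis of Theorem 1(a). Fix s in $(1/2,s^*)$ and $N_0$ such that $p_n\le sT_n$ for $n\ge N_0$. In particular, $T_{n+1}\ge T_n/3$ for these n.

The gap lemma produces events with a prescribed ratio of probabilities. However, the axioms concern disjoint alternatives and nested evidence. The following lemma supplies both.

**Lemma 3.** For every κ > 0 there is L > 0 with the following property. For every t ≥ 0 and $N\ge N_0$, there are finite nonempty sets C ⊂ A and B of worlds ≥ N such that

$$\ell(C)-\ell(B)<t<\ell(A)-\ell(B),\qquad \ell(A)-\ell(C)\le\kappa.\tag{14}$$

If t ≥ L, then A and B can be chosen disjoint.

*Proof.* Fix s′ in $(s,s^*)$ and define δ by 1 − 2δ = s/s′. Let K be the constant that Lemmas 1 and 2 give for s′. Put

$$c=\exp(-5-4K),\qquad \eta=\tfrac c2\min(1,\kappa),\qquad L=\log\frac{9}{\eta\delta}.$$

Let $N_1$ be the first index with $T_{N_1}\le\eta T_N$, and let $N_2$ be the first with $T_{N_2}\le\delta T_{N_1}$. Then $T_{N_2}\ge\eta\delta T_N/9$.

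Put $m=(1-2\delta)T_{N_1}$, and let Y be the log range of the auxiliary sequence

$$p_N,\ \dots,\ p_{N_1-1},\ m/2,\ m/4,\ \dots$$

Its tail starting at $p_n$ is at least $(1-2\delta)T_n$, so its hazard rates are at most s′.

Choose t′ in (t − 1, t) such that

$$t'+\log(1+\delta T_{N_1}/T_N)>t.\tag{15}$$

Put $N'=N_2$ if t ≥ L, and N′ = N otherwise. Let Z be the log range of $(p_n)_{n\ge N'}$, translated by t′.

Both Y and Z have maximum at least $\log T_N-1$. By Lemma 1, they have four alternating points in $[\log T_N-5,\ \log T_N-1]$. Lemma 2 gives a common point, that is,

$$p(C)+\theta m=\exp(t')\,p(B)\ \ge\ cT_N$$

for some $C\subseteq[N,N_1)$, θ ∈ [0,1] and B ⊆ [N′,∞).

Let $A=C\cup[N_1,N_2)$. Since $p(C)\ge cT_N/2$, the set C is nonempty and ℓ(A) − ℓ(C) ≤ 2η/c ≤ κ. Also ℓ(C) − ℓ(B) ≤ t′ < t. Finally,

$$p(A)\ge p(C)+\theta m+\delta T_{N_1}\quad\text{and}\quad p(C)+\theta m\le T_N,$$

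so (15) gives ℓ(A) − ℓ(B) > t.

These inequalities involving B survive replacing it by a large finite subset. If t ≥ L, then B lies beyond A. ∎

**The two conditions.** Density of differences is immediate from Lemma 3. For t ≥ L, let N → ∞ along a suitable subsequence. The log odds of (C,B) and (A,B) converge to points $x^-\le t\le x^+$ of Λ. In particular, Λ is unbounded.

To verify fineness, put $\beta_n=\beta(\{0,n\},\{0\})$, which tends to o. Fix n, and choose $\kappa<\log(1+p_n/p_0)$. For N > n, the transition (A,{0,n}) → (C,{0}) has λ > 1. Hence $g(\alpha(A,C),\beta_n)>o$ by (4), and in the limit

$$g(u(x^+,x^-),\beta_n)\ge o.$$

Given a gap (x,y) of Λ with x ≥ L, choose t inside it. Then $x^-\le x<y\le x^+$, so

$$g(u(y,x),\beta_n)\ge o=g(u(y,x),u(x,y)).$$

It follows that $o<u(x,y)\le\beta_n$. Furthermore, any fixed v < o in I has $g(v,\beta_n)<o$ for large n, and then v < u(y,x) < o. This proves fineness.

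**Continuity of j.** By (10) and (14), for t ≥ 0,

$$j(t+)-j(t-)\le[F(A)-F(B)]-[F(C)-F(B)]\le j(\kappa+).$$

The right side tends to 0 with κ. Reversing the pairs gives the same bound at −t. Thus j is continuous and has the three-point property.

**Linearity of j.** Let Y now be the log range of $(p_n)_{n\ge N_0}$, with K its constant from Lemmas 1 and 2. The following *local difference* property holds: for every a ∈ Y and t > 0, there are points b and b + t of Y within (5K + 5)t of a.

To see this, note that Y has a point a′ with t ≤ |a − a′| ≤ 4t. Otherwise it would have two gaps of length at least 3t at distance at most 2t. Write a and a′ in increasing order as $y_1<y_2$. Then apply Lemma 2 to Y and Y + t, using

$$y_1\le y_1+t\le y_2\le y_2+t.$$

By Lebesgue's theorem, j has a finite derivative σ at some $t_0>0$. Write $t_0=a-c$ with a, c ∈ Y. For small t > 0, choose b and b + t near a as above. By (11),

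$$j(t)=j(b+t-c)-j(b-c).$$

Both arguments on the right are within (5K + 5)t of $t_0$. Therefore j(t)/t → σ as t ↓ 0.

It remains to pass from the slope at 0 to all t. Splitting arguments of this kind are familiar for restricted Cauchy equations [13]. Suppose $j(t_1)>\sigma t_1$ for some $t_1>0$. For each σ′ strictly between σ and $j(t_1)/t_1$, there is a least t > 0 with j(t) = σ′t. Different slopes give different values of t. Since Y has only countably many gaps, σ′ can be chosen so that t is not the length of a gap.

Write t = a − c with a, c ∈ Y. Some b ∈ Y lies strictly between c and a, and minimality of t gives

$$j(t)=j(a-b)+j(b-c)<\sigma'(a-b)+\sigma'(b-c)=\sigma't.$$

This is a contradiction. The case $j(t_1)<\sigma t_1$ is symmetric. Since j is odd, it is linear, and Theorem 1(a) is proved.

## Belief updates at and above the threshold

This section proves Theorem 1(b). Let $p_n=sq^n$, where q = 1 − s and $s\ge s^*$. Then

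$$\gamma=\log(s^2/q)\ge0.$$

The least element of an event acts as a rank in the sense of Spohn [14]. In this range of s, a belief reveals the difference in rank between a hypothesis and its negation. An update may therefore give that difference a weight of its own.

For a state (A,B), put k(A,B) = min B − min A, a nonzero integer. An event with least element m has probability between $sq^m$ and $q^m$. If k = k(A,B) is positive, then, because A omits the least element of B,

$$s\,q^{-k}\ \le\ \frac{p(A)}{p(B)}\ \le\ \frac{1-sq^k}{s}\,q^{-k}.$$

Let $P_k$ be the corresponding interval of log odds, and put $P_{-k}=-P_k$. For k ≥ 1, the interval $P_{k+1}$ lies to the right of $P_k$ at distance $\gamma-\log(1-sq^k)>\gamma$. The distance from $P_{-1}$ to $P_1$ is 2 log(s/q) > 2γ.

Fix c ≥ −γ. Define i(x) = x + ck on $P_k$, and interpolate linearly between these intervals. The distances just computed show that i is strictly increasing. It is continuous, and it maps ℝ onto ℝ because log(1/q) + c > 0. For a transition with prior x and posterior y, define

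$$U=i(y)-i(x)=\log\lambda+c\,[(\min D-\min B)-(\min C-\min A)].\tag{16}$$

Equations (1) and (2) hold with I = ℝ, $f(v,x)=i^{-1}(v+i(x))$ and g(v,w) = v + w.

For (3), it suffices to show that U depends only on the two likelihoods. If p(C)/p(A) = 1, then min C − min A = 0. Otherwise p(C)/p(A) determines the log odds of the state (C, A∖C). The intervals $P_k$ are disjoint, so it determines k(C, A∖C), and hence

$$\min C-\min A=\max\{0,\,-k(C,A\setminus C)\}.$$

The same reasoning applies to B and D. Thus (16) is a belief update.

Now compare two families of transitions. The first is

$$(\{0\},\{1,n\})\to(\{0\},\{1\}),\qquad n\ge2,$$

for which

$$U=\log\lambda=\log(1+q^{n-1}).\tag{17}$$

For the second, take m ≥ 1 and

$$C=\{m+1\},\quad D=[2m+2,\infty),\quad A=[0,m)\cup C,\quad B=\{m\}\cup D.$$

Here k(A,B) = m and k(C,D) = m + 1. Also

$$\lambda=\frac{s^2/q+sq^{m+1}}{p(A)},$$

and p(A) → 1 as m → ∞. Consequently

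$$\log\lambda\to\gamma\ \text{ from above},\qquad U\to\gamma+c.\tag{18}$$

If $s>s^*$, take c = −γ and choose n so that (17) is less than γ. For large m, the second transition has the larger likelihood ratio and the smaller update. The ratio of the two likelihood ratios can be made arbitrarily close to s²/(1 − s). Taking s = 0.99 and n = 2 gives the example in the introduction.

If $s=s^*$, then γ = 0. Take c = 1 and n = 2. For large m, the second transition has the smaller likelihood ratio and the larger update.

In neither case is U a nondecreasing function of λ. By (17), it is not a nonincreasing function either. This proves Theorem 1(b).

## Belief updates with dense beliefs

This section proves Theorem 2. A sufficiently improbable context omits any given finite set of worlds, so the hypothesis of part (a) gives Λ = ℝ. Fineness is then vacuous, and density of differences holds. The log range need not be thick, however, and a different argument for linearity is required.

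**Continuity of j.** Put i(x) = h(u(0,x)). This function is continuous, and h(u(x,y)) = i(y) − i(x) by (5) and (7). By (8), the quantity

$$F(A)-G(B)-i(\ell(A)-\ell(B))$$

is unchanged when a finite state shrinks. It is therefore constant. Comparing (A,B) with (B,A) gives

$$[F(A)-F(B)]+[G(A)-G(B)]=i(t)-i(-t),\qquad t=\ell(A)-\ell(B).$$

By (10), the continuous function (i(t) − i(−t))/2 lies between j(t−) and j(t+) for a dense set of t. Since j is monotonic, the two functions agree everywhere.

**A recurrence.** Put ψ(r) = j(log r). Apply the three-point property to A ∪ B, A and B, where (A,B) is a state with odds r. This gives

$$\psi(r+1)-\psi(r)=\psi(1+1/r)\tag{19}$$

for a dense set of r > 0, and hence for all r > 0. Denote the common value by Δ(r). The right side shows that Δ is positive and decreases to 0.

**Absolute continuity.** Let a, b, c, d be log probabilities of events. Put t = b − d, t′ = a − c and R = exp(c − d), and suppose t′ > t > 0. By (11),

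$$j(t)=\psi(R)-\psi(R\exp(-t)),\qquad j(t')-j(t)=\psi(R\exp(t'-t))-\psi(R).$$

Counting unit steps on either side of R, and using the monotonicity of ψ and Δ, gives

$$j(t)\ge\lfloor R(1-\exp(-t))\rfloor\,\Delta(R),\qquad j(t')-j(t)\le\lceil R(\exp(t'-t)-1)\rceil\,\Delta(R).$$

Keep a and c fixed. Since Λ = ℝ, the numbers b and d can tend to −∞ while b − d tends to any prescribed t in (0,t′). Then R → ∞, and eliminating Δ(R) yields

$$j(t')-j(t)\le j(t)\,\frac{\exp(t'-t)-1}{1-\exp(-t)}.$$

By density, this holds for all t′ > t > 0. Thus j is locally Lipschitz on (0,∞). Since j is also continuous at 0, the finite measure μ on [0,1] defined by μ([0,x]) = ψ(1 + x) is absolutely continuous.

**Linearity of j.** For 0 ≤ x < 1, the preimage of [0,x] under the map y ↦ 1/y mod 1 is the union of the intervals [1/(k + x), 1/k] for k ≥ 1. By (19), the first n of these have total measure

$$\sum_{k=1}^n[\Delta(k)-\Delta(k+x)]=\psi(1+x)-[\psi(n+1+x)-\psi(n+1)].$$

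The last bracket lies between 0 and Δ(n + 1), so it tends to 0. Hence μ is invariant, and it must be a multiple of the Gauss measure.

It follows that ψ(r) = σ log r on [1,2]. Equation (19) extends this to all r ≥ 1. Since j is odd, it is linear, and Theorem 2(a) is proved.

**The need for extreme beliefs.** For part (b), fix ε and choose s so close to 1 that q = 1 − s is less than (εs)². Split world n of the geometric distribution into a *block* of two worlds, with probabilities $\theta_nsq^n$ and $(1-\theta_n)sq^n$. Choose $(\theta_n)$ to be a dense sequence in [ε, 1 − ε]. The blocks, used as contexts, give the required density of beliefs.

Let min A now denote the first block that A meets. An event with min A = m has probability between $\varepsilon sq^m$ and $q^m$. A state with rank difference k, which may now be zero, therefore has odds in

$$[\varepsilon s\,q^{-k},\ q^{-k}/(\varepsilon s)].$$

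On the log scale, consecutive intervals are separated by $\gamma=\log((\varepsilon s)^2/q)>0$. For every c > −γ, the argument of the previous section shows that (16) is a belief update. Equation (17) holds with whole blocks in place of worlds.

Let m < m′ tend to infinity with $\theta_m,\theta_{m'}\to\varepsilon$. Define a transition as follows:

- C consists of the first world of block m′.
- D consists of all blocks from m + m′ + 1 onward.
- A consists of C and all blocks before m.
- B consists of D and the first world of block m.

The rank difference rises from m to m + 1, so log λ → γ and U → γ + c. Choose n and c with

$$0<\gamma+c<\log(1+q^{n-1})<\gamma.$$

For large m, the two transitions are ordered oppositely by U and by λ. Together with (17), this proves Theorem 2(b).

## Conclusions

Heckerman's conclusion can hold exactly on one discrete domain, even when whole intervals of belief are missing from it. For the geometric distribution, it holds precisely when the success probability is below (√5 − 1)/2. The same constant is the best possible in a sufficient condition that bounds the limiting hazard rate from above. The conclusion also follows from density of beliefs in arbitrarily improbable contexts, and that density cannot be confined to a closed subinterval of (0,1).

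These results do not classify all discrete distributions. In particular, they do not settle the Poisson distribution, or whether density of beliefs suffices without the restriction to improbable contexts.
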